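# Reentrant replica symmetry at the triple point of spin glasses with two scale interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composite model superposes a Sherrington–Kirkpatrick model of mean coupling $J_0$ on a sparse random graph of strong couplings. Replica calculations predict that cooling can turn such a spin glass into a replica symmetric ferromagnet. We prove this for Poissonian connectivity and bounded sparse couplings that are unbiased or antiferromagnetically biased, whenever the model has a triple point. For $J_0$ slightly below its triple point value, cooling leads through paramagnetic, spin glass, mixed and replica symmetric ferromagnetic phases. In the middle two, the modulus of the overlap fails to concentrate. For bounded sparse couplings of any bias, we obtain the free energy to third order and the magnetization to leading order about the triple point. Near the apex of any closed cone inside the predicted ferromagnetic sector, we show that there are exactly two pure states and that the Bethe formula is exact.

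## I. Introduction

Mean field spin glass theory has two basic models, the dense Sherrington–Kirkpatrick (SK) model [1] and the sparse Viana–Bray (VB) model [2]. With a ferromagnetic bias, each is expected to have paramagnetic, spin glass, mixed and ferromagnetic phases, which meet at a triple point. In both, replica symmetry breaking (RSB) is expected to persist once cooling has produced it.

Composite models contain both kinds of coupling [3,4]. Raymond and Saad [5] asked whether they merely interpolate between the two limits, and their replica analysis indicated that they do not. Near the triple point a composite model should behave as an auxiliary SK model whose parameters depend on temperature in an unusual way. Cooling can then carry a spin glass into a replica symmetric (RS) ferromagnet. A related effect is predicted for dense spin-1 models [6].

The dense limit is now well understood. Chen [7] found the free energy with a ferromagnetic bias, and Lopatto [8] proved replica symmetry up to the de Almeida–Thouless line. Pei [9] proved that the ferromagnetic boundary of the SK model is vertical, and that cooling can destroy ferromagnetism in $p$-spin models.

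Sparse models are harder. The zero field paramagnetic region [10], the interpolation bounds [11,12] and the Mézard–Parisi formula [13] are known, but that formula does not say where replica symmetry holds. Bifurcations of the RS recursion at the triple point were analyzed on trees [14], which leaves open whether the recursion describes a random graph. Proofs that a nontrivial RS solution is exact have relied on weak coupling [15], ferromagnetic monotonicity [16], a Nishimori identity [17] or a spectral condition [18]. To our knowledge, none of them reaches a ferromagnet adjacent to a sparse spin glass.

This paper proves the reentrance predicted in [5]. The main step is a criterion for replica symmetry that is sharp to leading order at the triple point. In Panchenko's framework of spin distributions [19], we expand the cavity equation for the squared distance between two pure states, with an error proportional to that squared distance. The cavity equation for the magnetization then does the work of a Ghirlanda–Guerra identity [20]. No perturbation of the Hamiltonian and no ultrametricity are needed.

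On the spin glass side we adapt Nishimori's gauge argument [21] to couplings of fixed sign, using quiet planting [22]. As in Toninelli's work on the SK model [23], RSB is obtained by improving on the RS value with a one-step bound.

Section II defines the ensembles and states the results. Section III gives the interpolation bounds and Section IV the cavity equations, which are expanded about the triple point in Section V. Sections VI and VII treat the ferromagnetic and glassy phases, and Section VIII deduces reentrance. A summary and two technical appendices follow.

## II. Composite ensembles

### A. Dense and sparse sub-structures

For $\sigma\in\{\pm1\}^N$ let $M=N^{-1}\sum_i\sigma_i$ and

$$-\mathcal H(\sigma)=\frac{J_0N}{2}M^2+\frac{J}{\sqrt{2N}}\sum_{i,j}g_{ij}\sigma_i\sigma_j+\sum_eJ_e\sigma_{i_e}\sigma_{j_e}.$$

The $g_{ij}$ are standard Gaussians. There are Poisson$(CN/2)$ edges $e$ with uniform endpoints. Their couplings $J_e$ have a law $\phi$ of bounded support, with $\phi(\{0\})=0$. All these variables are independent.

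At inverse temperature $\beta$ put $a=\beta J_0$, $b=\beta J$ and $t_e=\tanh\beta J_e$, and let $\nu$ be $C$ times the law of $t_e$. Following [5], set

$$T_k=\int t^k\,d\nu,\qquad X_1=a+T_1,\qquad X_2=b^2+T_2,\qquad X_k=T_k\quad(k\ge3).$$

The triple point is $X_1=X_2=1$. Write $\Delta_i=X_i-1$ and $\Delta=|\Delta_1|+|\Delta_2|$. The free energy is normalized as $F_N=N^{-1}\mathbb E\log Z_N$, where

$$Z_N=2^{-N}\sum_\sigma\exp\Big\{\frac{aNM^2}2+\sum_{i,j}\Big(\frac{b\,g_{ij}\sigma_i\sigma_j}{\sqrt{2N}}-\frac{b^2}{4N}\Big)\Big\}\prod_e(1+t_e\sigma_{i_e}\sigma_{j_e}).$$

Gibbs averages over independent replicas are written $\langle\cdot\rangle$, and $R_{12}=N^{-1}\sum_i\sigma_i^1\sigma_i^2$.

Some results assume that the sparse couplings are unbiased or antiferromagnetically biased:

$$\phi(I)\le\phi(-I)\quad\text{for all Borel sets } I\subset(0,\infty).\tag{A}$$

This gives $T_k\le0$ for odd $k$.

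Throughout, $|a|,b,C,|\beta J_e|\le L$ for an arbitrary fixed $L$, and $\bar t=\tanh L$. The constants $K$ and $O(\cdot)$, and the small constants $r_0$ and $\delta$, depend only on $L$. In statements involving $\varepsilon$, all but $r_0$ may also depend on $\varepsilon$. We choose $r_0$ before $\delta$. Intermediate models in the proofs obey the same bounds with a larger $L$.

### B. Replica symmetric description

Let $\pi$ be a law on $[-1,1]$ with mean $m$ and second moment $q$. Let $z$ be a standard Gaussian and $(t_j,y_j)$ an independent Poisson process of intensity $\nu\otimes\pi$. Put

$$h=am+b\sqrt q\,z+\sum_j\operatorname{atanh}(t_jy_j).\tag{1}$$

We call $\pi$ a *solution* if $\tanh h$ has law $\pi$, and a *small* solution if also $q\le r_0$. For any $\pi$, the Bethe functional is

$$\begin{aligned}P(\pi)={}&\mathbb E\log\cosh h+\tfrac12\iint\log(1-t^2y^2)\,d\nu\,d\pi-\tfrac12b^2q\\&-\tfrac12\iiint\log(1+tyy')\,d\nu\,d\pi\,d\pi-\tfrac12am^2+\tfrac14b^2q^2.\end{aligned}\tag{2}$$

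Spin reversal makes the sign of the overlap random, so RSB is defined through its modulus. We say that *replica symmetry is broken* if

$$\limsup_N\mathbb E\big\langle(|R_{12}|-|R_{34}|)^2\big\rangle>0 .$$

### C. Results

Define

$$\hat q=\max(0,\Delta_1,\Delta_2/2),\qquad f=\frac{\hat q^3}3-\frac{\Delta_2\hat q^2}4,\qquad m_0^2=(\Delta_1)_+(2\Delta_1-\Delta_2)_+ .$$

**Theorem 1.** *Let $\phi$ have any bias, and let $0<\Delta\le\delta$.*

*(a) We have $\limsup_N|F_N-f|\le K\Delta^4$ and $\limsup_N|\mathbb E\langle M^2\rangle-m_0^2|\le K\Delta^{5/2}$.*

*(b) Fix $\varepsilon>0$ and suppose that $\min(\Delta_1,2\Delta_1-\Delta_2)\ge\varepsilon\Delta$, with $\delta$ now depending on $\varepsilon$. There is a solution $\pi_*$ with $m_*>0$ and $q_*=\Delta_1+O(\Delta^{3/2})$ such that $F_N\to P(\pi_*)$.*

*Moreover, there are exactly two pure states in the following sense. Take independent $y_i\sim\pi_*$ and uniform signs $\zeta_\ell$. Under $\mathbb E\langle\cdot\rangle$, the array $(\sigma_i^\ell)$ converges in law to an array of conditionally independent spins with means $\zeta_\ell y_i$. In particular $|M|\to m_*$ and $|R_{12}|\to q_*$ in probability.*

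**Theorem 2.** *Assume (A) and $X_2>1$.*

*(a) If $X_1<\sqrt{X_2}$, then $\mathbb E\langle M^2\rangle\to0$. Here $\Delta$ need not be small.*

*(b) If in addition $\Delta\le\delta$, then replica symmetry is broken.*

*(c) Consider a continuous path of models satisfying (A), $X_2>1$ and $\Delta\le\delta$, from a point covered by (b) to a point covered by Theorem 1(b). On some open interval of the path, replica symmetry is broken and $\liminf_N\mathbb E\langle M^2\rangle>0$.*

Now fix $J$, $\phi$ and $C>0$, with $J>0$ or $C>1$. Then $X_2=1$ at a unique $\beta_c$. Evaluating $\nu$ at $\beta_c$, let

$$J_*=\frac{1-T_1}{\beta_c},\qquad\rho=\int(t-1)\kappa(t)\,d\nu,\qquad\kappa(t)=t-(1-t^2)\operatorname{atanh}t .$$

**Theorem 3 (reentrance).** *Assume (A). Then $\rho>0$. For every $\varepsilon\in(0,1)$ there is $u_1>0$ such that the following holds for all sufficiently small $\eta>0$. Put $J_0=J_*-\eta$, $\beta=\beta_c(1+u)$ and $u_0=\beta_c\eta/\rho$. Then the system is:*

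1. *paramagnetic for $u\le0$, that is, $M\to0$ and $R_{12}\to0$;*
2. *a spin glass for $0<u\le(1-\varepsilon)u_0$, with $M\to0$ and RSB;*
3. *mixed on an open subinterval of $((1-\varepsilon)u_0,(1+\varepsilon)u_0)$, with $\liminf_N\mathbb E\langle M^2\rangle>0$ and RSB;*
4. *an RS ferromagnet, as in Theorem 1(b), for $(1+\varepsilon)u_0\le u\le u_1$.*

## III. Interpolation method

Allow $(a,b^2,\nu)$ to depend on the ordered pair $(i,j)$ and to vary affinely with a parameter $\lambda$. Gaussian integration by parts and Poisson differentiation give the standard identity [10,11]

$$\frac{dF_N}{d\lambda}=\sum_{k\ge1}\frac{(-1)^{k+1}}{2k}\,\frac1{N^2}\sum_{i,j}\frac{dX_k^{ij}}{d\lambda}\,\mathbb E\langle\sigma_i\sigma_j\rangle^k .\tag{3}$$

It also holds when the sum defining $Z_N$ is restricted to a fixed set. For all these models, $N^{-1}\log Z_N$ deviates from its mean by a fixed amount with exponentially small probability. Removing one spin changes $NF_N$ by $O(1)$.

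Let $F_N(\mu)$ be the free energy restricted to $M=\mu$. By concentration, $F_N=\max_\mu F_N(\mu)+o(1)$.

### A. High temperature bounds

**Lemma 1.** *Let $\Delta_+=(\Delta_1)_++(\Delta_2)_+\le1$. For each $\epsilon>0$, the probability under $\mathbb E\langle\cdot\rangle$ that $|M|$ or $|R_{12}|$ exceeds $K\Delta_+^{1/8}+\epsilon$ tends to zero.*

*Proof.* The weight of a configuration has mean $e^{NX_1M^2/2}$. The product of two weights has mean $e^{N(X_1M_1^2+X_1M_2^2+X_2R_{12}^2)/2}$. Under the uniform measure, $M$ and $R_{12}$ each take the value $\mu$ with probability at most $e^{-N(\mu^2/2+\mu^4/12)}$.

If $X_2\le1$, the partition function restricted to $M=0$ therefore has first and second moments $e^{o(N)}$. The Paley–Zygmund inequality and concentration give $F_N(0)\to0$. If $X_2>1$, divide $b^2$ and $\nu$ by $X_2$ and use (3). In both cases $\liminf F_N\ge-K\Delta_+$.

Markov's inequality now excludes $|M|>\mu$ whenever $\mu^4>K\Delta_+$. Applied to pairs with $|M_1|,|M_2|\le\mu$, it excludes $|R_{12}|>r$ whenever $r^4>K(\mu^2+\Delta_+)$. ∎

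### B. Absence of ferromagnetic order

Under (A), $(-1)^{k+1}X_k\le0$ for all $k\ge2$. Use (3) to merge two systems, each restricted to zero magnetization. The term $k=1$ vanishes, and the others are nonnegative by convexity of the square. Thus $NF_N(0)$ is superadditive over even $N$, and

$$F^0=\lim_NF_N(0)$$

exists. It does not depend on $a$, and $\liminf F_N\ge F^0$.

**Lemma 2.** *If (A) holds and $X_2\ge1$, then uniformly in $\mu$,*

$$F_n(\mu)\le F^0-\tfrac12\big(\sqrt{X_2}-X_1\big)\mu^2+o(1).$$

*Proof.* Let $N=2n$ and take $\tau\in\{\pm1\}^N$ with zero sum. Define a planted model by multiplying the intensity of edges $(i,j,t)$ by $1+t\tau_i\tau_j/\sqrt{X_2}$, and giving $g_{ij}$ the mean $b\tau_i\tau_j/\sqrt{2NX_2}$. Its coefficients in (3) are

$$X_k^{ij}=X_k+\tau_i\tau_jX_{k+1}/\sqrt{X_2}.$$

The likelihood ratios with respect to the original disorder satisfy $\mathbb E\,\mathcal L_\tau\mathcal L_{\tau'}=\exp\{(\tau\cdot\tau')^2/2N\}$. Their average over $\tau$ therefore has second moment $e^{o(N)}$. By Cauchy–Schwarz, concentration and permutation symmetry, the planted free energy at $M=0$ is $F^0+o(1)$.

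Restrict further to configurations with magnetization $\pm\mu$ on $\{i:\tau_i=\pm1\}$. The coefficients $X_k(1+\tau_i\tau_j)$ describe two independent systems of size $n$, with free energy $F_n(\mu)$. Interpolate from these to the planted model. The derivative is

$$\sum_{k\ge1}\frac{(-1)^{k+1}}{2k}\Big(\frac{X_{k+1}}{\sqrt{X_2}}-X_k\Big)\,\mathbb E\Big\langle\Big(\frac1N\sum_i\tau_i\sigma_i^1\cdots\sigma_i^k\Big)^2\Big\rangle .$$

The first term is $(\sqrt{X_2}-X_1)\mu^2/2$, and all the others are nonnegative by (A). ∎

With concentration this proves Theorem 2(a). It also shows that $F_N\to F^0$ when $X_1\le\sqrt{X_2}$.

## IV. Cavity formulation

Remove one spin from the system of size $N$, and pass to a subsequence along which the array of remaining spins converges in law. By the Aldous–Hoover theorem, the limit is described by a random probability measure $G$ on *states* $x\in L^2[0,1]$ with values in $[-1,1]$ [19]. Given independent $x_\ell\sim G$ and uniform $v_i\in[0,1]$, the spins are independent with means $x_\ell(v_i)$.

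We now also write $\langle\cdot\rangle$ for averages over $G$, and $|x|$ for the $L^2$ norm. Put

$$m(x)=\int x,\qquad q_{k\ell}=\int x_kx_\ell,\qquad Q_A=\int\prod_{\ell\in A}x_\ell .$$

Let $(t_j,v_j)$ be a Poisson process of intensity $\nu\otimes dv$, and let $g$ be an independent Gaussian process with covariance $x\cdot x'$. Expectation over these cavity variables is denoted by $\mathbb E_c$. Define

$$W_\pm(x)=e^{\pm(am(x)+bg(x))-b^2|x|^2/2}\prod_j\big(1\pm t_jx(v_j)\big),$$

$$U=\frac{W_++W_-}2,\qquad V=\frac{W_+-W_-}2,\qquad s=\frac VU=\tanh h(x).$$

We abbreviate $U(x_\ell)$ to $U_\ell$, and similarly for $V$ and $s$. For any states, not necessarily distinct, the Gaussian and Poisson exponential formulas give

$$\mathbb E_c\prod_{\ell\le n}W_{\epsilon_\ell}(x_\ell)=\exp\sum_{\emptyset\ne A\subset\{1,\dots,n\}}X_{|A|}\,Q_A\prod_{\ell\in A}\epsilon_\ell .\tag{4}$$

Let $\mathcal F_n$ be the $\sigma$-field generated by the joint law of $(x_1(v),\dots,x_n(v))$ under $dv$. Let $\Omega=U_1\cdots U_n/\langle U\rangle^n$.

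**Lemma 3.** *For every bounded or nonnegative Borel function $\psi$,*

$$\mathbb E[\Omega\mid\mathcal F_n]\int\psi(x_1(v),\dots,x_n(v))\,dv=\mathbb E[\psi(s_1,\dots,s_n)\,\Omega\mid\mathcal F_n].\tag{5}$$

*Proof.* Restore the removed spin as site $0$. By the usual cavity computation [19], the full array converges to one in which the states are drawn from $U\,dG/\langle U\rangle$ and site $0$ has means $s(x_\ell)$. The law of this array is invariant under exchange of sites $0$ and $1$.

At either site, the mean in replica $\ell$ is the same measurable function of the array. To recover it, average the spin over the replicas whose states lie within $\epsilon$ of $x_\ell$, and let $\epsilon\to0$. The distances between states are determined by the overlaps [24, Ch. 1]. The averages converge in probability because $x(v_1)$ and $s(x)$ are continuous in probability as functions of $x$.

The exchange does not affect $\mathcal F_n$. Under the reweighted law, $(s_\ell)_{\ell\le n}$ and $(x_\ell(v_1))_{\ell\le n}$ therefore have the same conditional distribution given $\mathcal F_n$. This is (5). ∎

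We do not assume that the reweighted measure has the law of $G$. Since $U>0$, almost sure properties pass between the two.

**Lemma 4.** *Suppose that $G$ is almost surely supported on a pair $\{x,-x\}$. Then the law $\pi$ of $x(v)$ is almost surely a solution. Along the subsequence, $\mathbb E\log Z_N-\mathbb E\log Z_{N-1}\to\mathbb EP(\pi)$.*

*Proof.* As $U$ is even, $\Omega=1$, and (5) with $n=1$ is the RS equation. The second claim is the Aizenman–Sims–Starr computation [25]. Restoring the spin contributes $\mathbb E\log U$, which is the first line of (2). Raising the couplings of the cavity system to those of size $N-1$ contributes minus the second line. ∎

Call $G$ *admissible* if it satisfies (5) and, almost surely, $|x_1|^2\le r_0$ and $m(x_1)$ equals a constant $m\ge0$. There are two sources of admissible measures.

First, a small solution with $m\ge0$ gives the admissible measure $\delta_x$, where $x(v)$ has law $\pi$.

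Second, call a subsequence *regular* if $M^2$ converges in probability to a constant along it. If $\Delta\le\delta$, then Lemma 1 bounds $|x\cdot x'|$ by $r_0$ on the support of any limit $G$, including at $x=x'$. Along a regular subsequence $|m(x)|$ is constant. Replace $x$ by $-x$ whenever $m(x)<0$. This preserves (5), because $U$ is even, $s$ is odd and the signs are $\mathcal F_n$-measurable. The resulting measure is admissible.

Regular subsequences are supplied by convexity in $a$. Every subsequence has a further one along which $F_N$ converges for all $a$. By concentration, it is regular wherever the limit is differentiable, and hence for all but countably many $a$.

## V. Exact expansion about the triple point

In this section and the next, $G$ is admissible and $0<\Delta\le\delta$. Let $r$ be the essential supremum of $|x_1|^2$. The following estimate is proved in Appendix A.

**Lemma 5.** *For $p\le32$, almost surely,*

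$$\|x_1\|_p+\|h(x_1)\|_p\le K|x_1|,\qquad\|x_1-x_2\|_p+\|h(x_1)-h(x_2)\|_p\le K|x_1-x_2|,$$

*where norms of $h$ refer to $\mathbb E_c$. In $L^8(\mathbb E_c)$, we have $V=O(\sqrt r)$, while $U^{\pm1}-1$ and $\langle U\rangle^{\pm1}-1$ are $O(r)$. Each fixed power of $U$ or $\langle U\rangle$ has bounded expectation.*

### A. Equations for the order parameters

**Proposition 6.** *We have $r,m\le K\Delta$, and $|Q_A|\le K\Delta^2$ almost surely for $|A|\ge3$. With $\omega=r+\Delta$, the following hold almost surely:*

$$\Delta_2q_{12}+m^2=2\,\mathbb E[q_{13}q_{23}\mid\mathcal F_2]+O(\omega^{5/2}),\tag{6}$$

$$\Delta_2q_{11}+m^2=q_{11}^2+\mathbb E[q_{12}^2\mid\mathcal F_1]+O(\omega^{5/2}),\tag{7}$$

$$m\Big(\Delta_1+\sum_{\ell=2}^nq_{1\ell}-n\,\mathbb E[q_{1,n+1}\mid\mathcal F_n]\Big)=O(\omega^{5/2}),\qquad n=1,2.\tag{8}$$

*Proof.* We expand in $U_\ell-1$ and $\langle U\rangle-1$, bounding remainders by Lemma 5 and Hölder's inequality. Since $\mathbb E_cU=\cosh X_1m$ for every state, the linear terms in $\Omega$ cancel. Hence $\mathbb E_c\Omega=1+O(r^2)$.

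Taking $\psi=y_1^2$ in (5) gives $q_{11}=\mathbb E_cV_1^2+O(r^2)$. By (4),

$$\mathbb E_cV_1^2=\sinh X_2q_{11}+e^{X_2q_{11}}\sinh^2X_1m\ge X_2q_{11}+X_1^2m^2 .$$

Thus $m\le K\omega$. Also $|q_{k\ell}|\le\omega$ and $|Q_{123}|\le K\omega^{3/2}$. Expanding (4) now gives the following, in which states may coincide:

$$\begin{aligned}\mathbb E_cV_1&=X_1m+O(\omega^3),&\mathbb E_cV_1(U_2-1)&=mq_{12}+O(\omega^3),\\ \mathbb E_cV_1V_2&=X_2q_{12}+m^2+O(\omega^3),&\mathbb E_cV_1V_2(U_3-1)&=q_{13}q_{23}+O(\omega^{5/2}),\\ \mathbb E_cV_1V_2V_3&=T_3Q_{123}+O(\omega^2).\end{aligned}$$

For $\psi=y_1y_2$, $y_1^2$ and $y_1$, the integrands on the right of (5) are respectively

$$\frac{V_1V_2}{\langle U\rangle^2},\qquad\frac{V_1^2}{U_1\langle U\rangle},\qquad\frac{V_1U_2\cdots U_n}{\langle U\rangle^n}.$$

Expanding these to first order gives (6), (7) and (8). The choice $\psi=y_1y_2y_3$ gives $(1-T_3)Q_{123}=O(\omega^2)$, and $|T_3|\le\bar tX_2$ is bounded away from one. For $|A|\ge4$, Lemma 5 gives $|Q_A|\le Kr^2$.

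It remains to show that $\omega\le K\Delta$. Let $\bar q=\mathbb Eq_{12}=\mathbb E|\langle x\rangle|^2$. Since $\mathbb Eq_{13}q_{23}\le r\bar q$, equations (6) and (8) give

$$m^2\le2r\bar q+\Delta r+K\omega^{5/2},\qquad m\bar q\le m\Delta+K\omega^{5/2}.$$

Hence $m^3\le3\Delta\omega m+K\omega^{7/2}$, and so $m^2\le K(\Delta\omega+\omega^{7/3})$. By (7), $r^2\le\Delta r+m^2+K\omega^{5/2}$. Therefore $\omega^2\le K(\Delta\omega+\omega^{7/3})$. The last term is absorbed, because $\omega\le r_0+\delta$ is small. ∎

### B. SK auxiliary system

*Proof of Theorem 1(a).* Replace $\nu$ by $\lambda\nu$, for $0\le\lambda\le1$, and adjust $a$ and $b^2$ to keep $X_1$ and $X_2$ fixed. Only the terms $k\ge3$ remain in (3). Along regular subsequences, Proposition 6 bounds the limit superior of $|dF_N/d\lambda|$ by $K\Delta^4$.

Average over $X_1$ in an interval of length $\Delta^4$, which changes $F_N$ by $O(\Delta^4)$. By the last paragraph of Section IV and Fatou's lemma, the averaged bound holds along the full sequence. Integrating over $\lambda$ gives

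$$\limsup_N|F_N-F^{\rm SK}|\le K\Delta^4,$$

where $F^{\rm SK}$ is the limiting free energy for $a=X_1$, $b^2=X_2$ and $\nu=0$.

We use three known facts. Let $F^{\rm SK}(h)$ denote the limit with $a=0$ in a uniform field $h$, and put

$$\Phi(h,q)=\mathbb E\log\cosh(h+\sqrt{X_2q}\,z)-X_2q/2+X_2q^2/4 .$$

- $F^{\rm SK}=\max_{|h|\le X_1}\{F^{\rm SK}(h)-h^2/(2X_1)\}$ [7].
- $F^{\rm SK}(h)\le\Phi(h,q)$ for all $q\in[0,1]$ [26].
- Equality holds if $h>0$, $q=\mathbb E\tanh^2(h+\sqrt{X_2q}\,z)$ and $X_2\,\mathbb E\operatorname{sech}^4(h+\sqrt{X_2q}\,z)\le1$ [8].

Take $q=\hat q+K_0\Delta^2$ with $K_0$ large. Taylor expansion gives $\Phi(0,q)=f+O(\Delta^4)$. For all $h$,

$$\partial_h^2\Phi(h,q)\le\partial_h^2\Phi(0,q)=1-q+O(\Delta^2)\le1/X_1 .$$

Hence $F^{\rm SK}\le f+O(\Delta^4)$.

For the converse, note that $\mathbb E\tanh^2(\sqrt{X_2q}\,z)=q(1+\Delta_2-2q+O(\Delta^2))<q$. So the equation for $q$ holds at some $h>0$, and $h^2=q(2q-\Delta_2)+O(\Delta^3)$. At this $h$, we have $X_2\mathbb E\operatorname{sech}^4=1+\Delta_2-2q+O(\Delta^2)\le1$. Therefore

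$$F^{\rm SK}\ge\Phi(0,q)+\tfrac12h^2(\Delta_1-q)+O(\Delta^4)=f+O(\Delta^4),$$

because $\hat q(2\hat q-\Delta_2)(\Delta_1-\hat q)=0$.

Finally, $F_N$ is convex in $a$ with derivative $\mathbb E\langle M^2\rangle/2$. The derivative $\partial f/\partial\Delta_1=m_0^2/2$ has local Lipschitz constant $O(\Delta)$. Difference quotients with step $\Delta^{3/2}$ give the estimate for the magnetization. ∎

## VI. The ferromagnetic phase

### A. Stability analysis

The errors in (6) and (7) cannot exclude a very weak breaking of replica symmetry. That requires an error term that vanishes when the two states coincide.

**Proposition 7.** *Let $D=\frac12|x_1-x_2|^2$. If $m>0$, then*

$$(2\Delta_1-\Delta_2)\,\mathbb ED\le\frac{K\Delta^{5/2}}m\,\mathbb ED .$$

*Proof.* Put $\gamma=x_1-x_2$, $p=x_1x_2$ and

$$Y=V_1U_2-V_2U_1=\operatorname{Av}_{\epsilon=\pm1}\,\epsilon\,W_\epsilon(x_1)W_{-\epsilon}(x_2).$$

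Since $Y=U_1U_2(s_1-s_2)$, Lemma 5 gives $\|Y\|_8^2\le KD$. Take $\psi=\frac12(y_1-y_2)^2$ in (5). The integrand on the right is $Y^2/(2U_1U_2\langle U\rangle^2)$, so

$$D=\tfrac12\,\mathbb E\big[Y^2\{1-(U_1-1)-(U_2-1)-2(U_3-1)\}\mid\mathcal F_2\big]+O(\Delta^2D).\tag{9}$$

Let $x$ be any of $x_1,x_2,x_3$. Apply (4) to $(x_1,x_2,x_1,x_2,x)$ with signs $(\epsilon,-\epsilon,\epsilon',-\epsilon',\eta)$. Since $\int\gamma=0$, the exponent is $A_\eta+(\epsilon+\epsilon')B_\eta+\epsilon\epsilon'H_\eta$, where

$$\begin{aligned}A_\eta&=-2X_2q_{12}+T_4\textstyle\int p^2+\eta\big(X_1m-2T_3\int px+T_5\int p^2x\big),\\B_\eta&=-T_3\textstyle\int\gamma p+\eta\big(X_2\,\gamma\cdot x-T_4\int\gamma px\big),\\H_\eta&=2X_2D+\eta\,T_3\textstyle\int\gamma^2x .\end{aligned}$$

Averaging over the signs gives

$$\mathbb E_cY^2U(x)=\operatorname{Av}_\eta\,e^{A_\eta}\big(\sinh H_\eta+e^{H_\eta}\sinh^2B_\eta\big).$$

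Setting $\eta=0$ on the right gives $\mathbb E_cY^2$. By Lemma 5 and Proposition 6,

$$A_\eta=-2q_{12}+O(\Delta^2)+\eta\,O(\Delta),\qquad B_\eta=\eta\,\gamma\cdot x+O(\Delta\sqrt D),\qquad H_\eta=2X_2D+\eta\,O(\sqrt\Delta\,D).$$

Consequently

$$\mathbb E_cY^2=2X_2D(1-2q_{12})+O(\Delta^{3/2}D),\qquad\mathbb E_cY^2(U(x)-1)=(\gamma\cdot x)^2+O(\Delta^{3/2}D).$$

Substitute these in (9) and take expectations:

$$\begin{aligned}(\Delta_2+O(\Delta^{3/2}))\,\mathbb ED&=\mathbb E\big[2q_{12}D+(\gamma\cdot x_1)^2+(\gamma\cdot x_3)^2\big]\\&=\mathbb E\big[q_{11}^2+q_{12}^2-2q_{13}q_{23}\big].\end{aligned}\tag{10}$$

The error in (8) is an almost sure bound. We may therefore multiply (8), for $n=2$, by $D/m$ and obtain

$$(\Delta_1+O(\Delta^{5/2}/m))\,\mathbb ED=\mathbb E\big[(2q_{13}-q_{12})D\big].\tag{11}$$

Let $\bar x$ and $\Gamma$ be the mean and the covariance operator of $G$. Direct expansion gives

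$$\langle(2q_{13}-q_{12})D\rangle=|\bar x|^2\operatorname{tr}\Gamma+\operatorname{tr}\Gamma^2,\qquad\langle q_{12}^2-2q_{13}q_{23}\rangle=\operatorname{tr}\Gamma^2-|\bar x|^4 .$$

Moreover $\langle q_{11}^2\rangle\ge(|\bar x|^2+\operatorname{tr}\Gamma)^2$ and $(\operatorname{tr}\Gamma)^2\ge\operatorname{tr}\Gamma^2$. So the right side of (10) is at least twice the right side of (11). Since $m\le K\Delta$, the claim follows. ∎

### B. Free energy and pure states

Two properties of solutions are proved in Appendix B. Let $\pi_s$ be the average of $\pi$ and its reflection.

**Lemma 8.** *Let $0<\Delta\le\delta$.*

*(a) For $\delta$ small depending on $\varepsilon$, at most one small solution has $m\ge\varepsilon\Delta/4$.*

*(b) Every small solution with $\pi\ne\pi_s$ satisfies $P(\pi)>P(\pi_s)$.*

*Proof of Theorem 1(b).* Let $a$ range over a short interval $I$ about its given value, on which the hypothesis holds with $\varepsilon/2$. Along a regular subsequence, Theorem 1(a) gives $m\ge\varepsilon\Delta/4$. Proposition 7 then forces $\mathbb ED=0$.

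Thus, before the change of signs, every limit $G$ is supported on a pair $\{x,-x\}$. By Lemmas 4 and 8(a), the member of the pair with positive mean has a deterministic law $\pi_*(a)$. By compactness and uniqueness, $\pi_*(a)$ exists for all $a\in I$ and is continuous in $a$.

Every subsequence has a further one that is regular for almost every $a$. Lemma 4 and bounded convergence therefore give

$$\mathbb E\log Z_N-\mathbb E\log Z_{N-1}\to P(\pi_*)\quad\text{in }L^1(I).$$

Summing over $N$, and using equicontinuity in $a$, we get $F_N\to P(\pi_*)$ throughout $I$.

This convex limit has derivative $m_*(a)^2/2$ almost everywhere. As $m_*$ is continuous, the limit is differentiable everywhere in $I$. So the full sequence is regular at the given $a$, and every limit of the array has means $\zeta_\ell y_i$. Invariance under reversal of each replica makes the signs independent and uniform. The estimate for $q_*$ is (8) with $n=1$. ∎

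## VII. Spin glass and mixed phases

Assume (A), $X_2>1$ and $\Delta\le\delta$. The small solutions form a compact set. Let $P_{\min}$ be the minimum of $P$ on this set. It is lower semicontinuous in the parameters.

**Proposition 9.** $F^0<P_{\min}$.

*Proof.* We use the one-step bound of [11,12], with Guerra's interpolation [26] applied simultaneously to the dense part. Let $\mu$ be a random symmetric law on $[-1,1]$, and let $\pi=\mathbb E\mu$. Draw each variable $y_j,y,y'$ from its own independent copy of $\mu$. Let $\mathbb E'$ integrate these variables and $z$, with the $t_j$ and the copies of $\mu$ held fixed. With $h$ as in (1), put

$$U=e^{-b^2q/2}\cosh h\,\prod_j(1-t_j^2y_j^2)^{1/2}.$$

For symmetric $\nu$, $a=0$ and $0<\zeta<1$, the bound states that $\limsup F_N\le P_\zeta$, where

$$P_\zeta=\frac1\zeta\,\mathbb E\log\mathbb E'U^\zeta-\frac1{2\zeta}\int\mathbb E\log\mathbb E'(1+tyy')^\zeta\,d\nu+\frac{1-\zeta}4\,b^2q^2 .$$

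Symmetrizing $\nu$ leaves $P_\zeta$ unchanged. By (3) and (A), it can only increase $F^0$. Hence $F^0\le P_\zeta$ in our model as well. Letting $\zeta\to0$ gives $F^0\le P(\pi)$ for every symmetric $\pi$. Lemma 8(b) now settles the asymmetric solutions.

For $\pi=\delta_0$ we have $P=0$. Lemma 2 and Theorem 1(a), applied at $\Delta_1=0$, give $F^0=-\Delta_2^3/48+O(\Delta_2^4)<0$.

It remains to treat a symmetric solution with $q>0$. Choose the law of $\mu$, with $\mathbb E\mu=\pi$, so that the $\mathbb E'$-law of $\tanh h$ is again distributed as $\mu$. Such a law exists by the Schauder–Tychonoff theorem. We show that $P_\zeta$ has negative derivative at $\zeta=0$.

Under $\mathbb E'$, expand $\log U$ orthogonally, using the Hoeffding decomposition in the $y_j$ and Hermite polynomials in $z$. A term involving $i$ of the $y_j$ and the Hermite polynomial of order $n$ is given degree $i+n$. Let $S_k$ be the expected squared norm of the part of degree $k$. Similarly, write

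$$\int\mathbb E\operatorname{Var}'\log(1+tyy')\,d\nu=2e_1+e_2,$$

where $e_1$ is the contribution of each single variable and $e_2$ is that of their interaction.

As a function of $y_j$, $\log U$ equals $\log(1+t_jy_js^{(j)})$ plus a constant, where $s^{(j)}$ is $\tanh h$ with point $j$ removed. By the Mecke formula and the choice of $\mu$, the variable $s^{(j)}$ plays the role of $y'$. Also $\partial_z\log U=b\sqrt q\tanh h$, which has zero $\mathbb E'$-mean. Hence $S_1=e_1$ and

$$\sum_kkS_k=\mathbb E\sum_j\operatorname{Var}_{y_j}\log U+\mathbb E(\partial_z\log U)^2=e_1+e_2+b^2q^2 .$$

It follows that

$$\frac{dP_\zeta}{d\zeta}\Big|_{0}=\frac12\sum_{k\ge1}S_k-\frac{2e_1+e_2+b^2q^2}4=-\frac14\sum_{k\ge3}(k-2)S_k .$$

We check that some $S_k$ with $k\ge3$ is positive. If $b>0$, consider the event that there are no Poisson points. On it, $\log U$ is not a polynomial in $z$.

If $b=0$, use the representation

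$$\log\cosh h=\int_0^\infty(1-\cos\xi h)\,w(\xi)\,d\xi,\qquad w(\xi)=\frac1{\xi\sinh(\pi\xi/2)}.\tag{12}$$

Consider the event that there are exactly four points, and put $h_j=\operatorname{atanh}(t_jy_j)$. The part of $\log U$ that is odd in every $y_j$ is $-\int\prod_j\sin(\xi h_j)\,w\,d\xi$. It is nonzero when all the $|h_j|$ are close to a common positive value, which has positive probability. Thus $S_4>0$.

In both cases $F^0\le P_\zeta<P(\pi)$ for small $\zeta$. ∎

*Proof of Theorem 2(b,c).* Put $F^-=\liminf F_N$. Suppose that replica symmetry is not broken. Then for every limit $G$, the quantity $|x\cdot x'|$ is constant on the support, including at $x=x'$. The support therefore lies in a pair $\{x,-x\}$. Lemmas 1 and 4 then give $F^-\ge P_{\min}$.

So replica symmetry is broken whenever $F^-<P_{\min}$. Part (b) follows from Lemma 2 and Proposition 9.

For (c), both $F^-$ and $F^0$ are continuous along the path, by (3). They are equal at its start. At its end $F^->F^0$, since there $F^-$ has positive derivative in $a$, while $F^-\ge F^0$ for every $a$.

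At the last point of equality, $F^-=F^0<P_{\min}$. By lower semicontinuity, $F^0<F^-<P_{\min}$ on an interval just beyond this point. The second inequality gives RSB there. The first gives $X_1>\sqrt{X_2}>1$ by Lemma 2. Comparing with $X_1=1$ by convexity in $a$,

$$\liminf_N\mathbb E\langle M^2\rangle\ge2(F^--F^0)/\Delta_1>0 .\qquad∎$$

## VIII. Reentrant behavior

### A. Proof of Theorem 3

The function $\kappa$ is odd, and $\kappa'(t)=2t\operatorname{atanh}t$ is positive for $t\ne0$. So $\int t\kappa\,d\nu>0$, while (A) gives $\int\kappa\,d\nu\le0$. Thus $\rho>0$.

Under (A), $X_1$ is a convex function of $\beta$. It vanishes at $\beta=0$ and equals $1-\beta_c\eta$ at $\beta_c$. Hence $X_1,X_2\le1$ for $\beta\le\beta_c$, and Lemma 1 gives statement 1.

At $(\beta_c,J_*)$, differentiation gives

$$\beta\,\partial_\beta X_1=1-\int\kappa\,d\nu,\qquad\tfrac12\beta\,\partial_\beta X_2=1-\int t\kappa\,d\nu>0 .$$

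For small $u>0$, it follows that $\Delta_2$ is positive and of order $u$, and that

$$\Delta_1-\tfrac12\Delta_2=\rho(u-u_0)+O(u^2+\eta u).$$

The same expansion holds for $X_1-\sqrt{X_2}$. It is negative for $0<u\le(1-\varepsilon)u_0$, so Theorem 2(a,b) gives statement 2.

For $(1+\varepsilon)u_0\le u\le u_1$ with $u_1$ small, we have $\Delta=O(u)$, and both $\Delta_1$ and $2\Delta_1-\Delta_2$ exceed a positive multiple of $\varepsilon u$. Theorem 1(b) gives statement 4. Theorem 2(c) then gives statement 3. ∎

### B. The F-AF and AF-F models

The F-AF model of [5] has $J=0$, $C=2$ and $J_e=-\operatorname{atanh}(1/\sqrt2)$. Theorem 3 applies, with

$$\beta_c=1,\qquad J_*=1+\sqrt2,\qquad\rho=(2+\sqrt2)\,\kappa(1/\sqrt2)\approx0.91 .$$

The AF-F model has the opposite sparse couplings. It violates (A), and $\rho\approx-0.16$. For $J_0=J_*+\eta$, Theorem 1 gives an RS ferromagnet at $\beta_c$, with $m_*^2$ of order $\eta^2$. At $u=2\beta_c\eta/|\rho|$ it gives $\limsup\mathbb E\langle M^2\rangle=O(\eta^{5/2})$. This confirms, to leading order, the suppression of magnetization predicted for that model.

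Theorem 1 also covers the biased VB model itself, for which $J_0=J=0$.

## IX. Summary

Near the triple point, a Poissonian composite model with bounded sparse couplings has the free energy of its auxiliary SK model up to $O(\Delta^4)$. Near the apex of every closed cone inside the predicted ferromagnetic sector, the RS description is exact. When the sparse couplings are unbiased or antiferromagnetically biased, the cooling path through the triple point enters that sector. A slightly weaker dense ferromagnetic coupling then produces a spin glass, a mixed phase and restored replica symmetry, in that order.

Several questions are not settled here. We have not located the boundaries of the mixed phase beyond their common tangent, or shown that each is crossed only once. Non-concentration of the overlap is proved along a subsequence of system sizes. Exact vanishing of the magnetization in the AF-F spin glass is not proved, and regular connectivity is not treated.

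## Appendix A: Moments of the cavity fields

We prove Lemma 5. Both $|h(x)|$ and $|\log U(x)|$ are bounded by $K(1+|g(x)|+\#\{j\})$. This bounds all powers of $U$, and Jensen's inequality does the same for $\langle U\rangle$.

Since $\mathbb E_ch(x)^2\le Kr_0$, we have $s\to0$ and $U\to1$ in probability as $r_0\to0$, uniformly over states. Thus $\mathbb E_c\Omega=1+o(1)$. Inserting an extra Poisson point $(t,v)$ multiplies $U(x)$ by $1+ts(x)x(v)$. It therefore changes $\Omega$ by a bounded factor, and the expectation of $\Omega$ remains $1+o(1)$, uniformly in $(t,v)$.

Put $d=|x_1-x_2|$ and

$$\Lambda=\operatorname{atanh}x_1-\operatorname{atanh}x_2,\qquad\xi(t,v)=\operatorname{atanh}(tx_1(v))-\operatorname{atanh}(tx_2(v)).$$

By (5), $\Lambda$ has finite moments of all orders. Pointwise in $v$,

$$|\xi|\le|t|\,|\Lambda(v)|,\qquad|\xi|\le K|x_1(v)-x_2(v)|\le K|\Lambda(v)| .$$

Also

$$|h(x_1)-h(x_2)|\le|a|d+b\,|g(x_1-x_2)|+\sum_j|\xi(t_j,v_j)| .$$

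We show that $\|\Lambda\|_p\le Kd$ by induction on the integer $p\ge3$. Raise the last inequality to the power $p$, multiply by $\Omega$, expand, and apply the Mecke formula.

The terms $\sum_j|\xi(t_j,v_j)|^p$ contribute at most $(1+o(1))\,\bar tX_2\|\Lambda\|_p^p$. Every other term involves only integrals $\iint|\xi|^k\,d\nu\,dv$ with $k<p$. Each of these is at most $Kd^k$, directly for $k\le2$ and by induction otherwise. So the other terms contribute at most $Kd^p$. Identity (5) gives

$$\|\Lambda\|_p^p\le(1+o(1))\,\bar tX_2\,\|\Lambda\|_p^p+Kd^p .$$

For small $r_0$ and $\delta$ the coefficient on the right is bounded away from one, which completes the induction.

The same expansion without $\Omega$ gives $\|h(x_1)-h(x_2)\|_p\le Kd$. Repeating the argument with $n=1$, and with $0$ in place of $x_2$, gives the bounds for a single state. It also gives $\|\sum_jx(v_j)^2\|_{16}\le Kr$. The remaining assertions follow by Cauchy–Schwarz and Jensen from

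$$|V|\le U|h|,\qquad|\log U|\le K\Big(h^2+r+\sum_jx(v_j)^2\Big).\qquad∎$$

## Appendix B: Comparison of replica symmetric solutions

### 1. Response of the moments

Let $\pi$ and $\pi'$ be small solutions, and let $r$ be the larger of their second moments. Let $d_k$ be the difference of their $k$th moments. Use the input law $(1-\lambda)\pi'+\lambda\pi$ in (1), and put $s=\tanh h$ and $\Theta_s(z)=(s+z)/(1+sz)$. Differentiating $\mathbb Es^k$ in $\lambda$ gives

$$d_k=\sum_{l\ge1}c_{kl}X_ld_l,\qquad c_{kl}=\int_0^1\mathbb E\,[z^l]\,\Theta_s(z)^k\,d\lambda,\tag{B1}$$

where $[z^l]$ denotes a Taylor coefficient.

On the unit circle, $|\Theta_s|=1$ and $|\Theta_s(z)-z|\le4|s|$. Cauchy's estimate gives $|c_{kl}-\delta_{kl}|\le Kk\sqrt r$. Put $e=|d_1|+|d_2|$ and $\Sigma=\sum_{k\ge3}|T_kd_k|$. Since $|T_k|\le\bar tX_2$ for $k\ge3$, equation (B1) gives $|d_k|\le Kk\sqrt r\,(e+\Sigma)$ for these $k$. Summing against $|T_k|$ and absorbing $\Sigma$, we obtain

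$$\Sigma\le K\sqrt r\,e .\tag{B2}$$

In particular, $e=0$ implies $\pi=\pi'$.

### 2. Proof of Lemma 8(a)

Suppose that both means are at least $\varepsilon\Delta/4$. By Proposition 6, $r\le K\Delta$, and both solutions have

$$q=\Delta_1+O(\Delta^{3/2}),\qquad m^2=q(2q-\Delta_2)+O(\Delta^{5/2}).$$

Their means and second moments therefore agree up to $O(\Delta^{3/2})$. With Lemma 5, it follows that $\mathbb Es-m$, $\mathbb Es^2-q$ and $\mathbb E|s|^3$ are all $O(\Delta^{3/2})$, uniformly in $\lambda$.

For $l\ge1$,

$$[z^l]\Theta_s=(1-s^2)(-s)^{l-1},\qquad[z^l]\Theta_s^2=-2(1-s^2)(-s)^l+(l-1)(1-s^2)^2(-s)^{l-2}.$$

Hence, up to $O(\Delta^{3/2})$,

$$c_{11}=1-q,\qquad c_{12}=-m,\qquad c_{21}=2m,\qquad c_{22}=1-4q .$$

Also $c_{1l}$ and $c_{2l}$ are $O(\Delta)$, uniformly in $l\ge3$. By (B2), the first two equations of (B1) become

$$m\,d_2=O(\Delta^{3/2})\,e,\qquad2m\,d_1+(\Delta_2-4q)\,d_2=O(\Delta^{3/2})\,e .$$

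These give $e\le K\sqrt\Delta\,e$, so $e=0$. ∎

### 3. Proof of Lemma 8(b)

Take $\pi'$ to be the reflection of $\pi$, which is also a solution. Then $e=2|m|$, so $m\ne0$. By (B2),

$$\sum_{l\text{ odd}}\Big|T_l\int y^l\,d\pi\Big|\le K|m| .\tag{B3}$$

Let $\pi_o=\pi-\pi_s$ and $\pi_\lambda=\pi_s+\lambda\pi_o$. Let $h_\lambda$ be the field (1) with input $\pi_\lambda$. Then $\mathbb Ee^{i\xi h_\lambda}=\chi(\xi)e^{i\lambda\theta(\xi)}$, where $0<\chi\le1$ does not depend on $\lambda$ and

$$\theta(\xi)=am\xi+\iint\sin\big(\xi\operatorname{atanh}(ty)\big)\,d\nu\,d\pi .$$

By (2) and (12), there are constants $A_0$ and $A_2$ with

$$P(\pi_\lambda)=A_0+A_2\lambda^2-\int_0^\infty\chi\cos(\lambda\theta)\,w\,d\xi .$$

The derivative vanishes at $\lambda=1$. Indeed, because $\pi$ is a solution, the first line of (2) has derivative $am^2+\iiint\log(1+tyy')\,d\nu\,d\pi_o\,d\pi$ there, and the second line has the opposite derivative. Eliminating $A_2$ gives

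$$P(\pi)-P(\pi_s)=\int\chi\Big(1-\cos\theta-\frac\theta2\sin\theta\Big)w\ge\frac1{24}\int\chi\theta^4w-K\int\theta^6w .\tag{B4}$$

Differentiating (12) shows that $m=\int\xi\chi\sin\theta\,w$. Since $\int\xi^{4/3}w<\infty$, Hölder's inequality gives $m^4\le K\int\chi\theta^4w$. It now suffices to prove

$$|\theta(\xi)|\le K|m|\,\xi\,e^{\xi/5}.\tag{B5}$$

Indeed, (B4) is then at least $m^4/K-Km^6$, which is positive because $0<m^2\le r_0$.

To prove (B5), let $\mathcal N(\alpha)$ be the supremum of $|\mathbb E\psi(h_1)|$ over odd functions $\psi$ that are holomorphic and bounded by one in the strip $|\operatorname{Im}h|<\alpha$. Since $h_0$ is symmetric,

$$\mathbb E\psi(h_1)=\int_0^1\Big[am\,\mathbb E\psi'(h_\lambda)+\iint\mathbb E\psi\big(h_\lambda+\operatorname{atanh}(ty)\big)\,d\nu\,d\pi_o\Big]d\lambda .\tag{B6}$$

Start with $\alpha_0=\pi/4$. The function $z\mapsto\mathbb E\psi(h_\lambda+\operatorname{atanh}z)$ is then bounded by one on the unit disc, and so are its Taylor coefficients. By (B3), $\mathcal N(\alpha_0)\le K|m|$.

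For $n\ge1$ define $\alpha_n\in(0,\pi/4)$ by $\tan2\alpha_n=2\bar t^{\,n}/(1-\bar t^{\,2})$. For $|y|<1$,

$$\tan(2\operatorname{Im}\operatorname{atanh}y)=\frac{2\operatorname{Im}y}{1-|y|^2}.$$

Hence $h\mapsto\operatorname{atanh}(t\tanh h)$ maps the strip of half-width $\alpha_n$ into that of half-width $\alpha_{n+1}$. In (B6), write $y=\tanh h$ and use that $\tanh h_1$ has law $\pi$. This gives

$$\mathcal N(\alpha_{n+1})\le K|m|/\alpha_{n+1}+C\,\mathcal N(\alpha_n).$$

Fix $n$ with $\alpha_n\le1/5$. Then $\mathcal N(\alpha_n)\le K|m|$. On that strip, the odd function $\sin(\xi\operatorname{atanh}(t\tanh h))$ is bounded by $K\xi e^{\xi/5}$. This proves (B5). ∎
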